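# A Sharp Exponent for Approximating the Efficient Set of Convex Problems with Many Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many points are needed to approximate the efficient set of a convex multicriteria problem when the number $n$ of criteria is large. The criteria are continuous convex functions with values in $[0,1]$, the error allowed in each of them is $\varepsilon$, and the compact feasible set has a self-concordant barrier with parameter $\vartheta$. For fixed $\vartheta$ and $\varepsilon$, polynomially many points in $n$ suffice in every dimension, with exponent at most $\vartheta/((1-\varepsilon)^{-1/2}-1)^2$. An example built from Laguerre polynomials shows that, for every $\varepsilon\in(0,1)$, this exponent is optimal up to a factor tending to one as $\vartheta\to\infty$. For linear criteria the optimal exponent is asymptotic to $\vartheta/\varepsilon^2$ as $\vartheta\to\infty$ and $\varepsilon\to0$. For linear or convex quadratic criteria and $\varepsilon\le1/10$, a warm-start method started near the analytic center attains these sizes with error $\varepsilon+3\varepsilon^2$, using one Newton step per point.

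## 1 Introduction

The efficient set of a multicriteria problem is usually infinite, so a numerical method has to replace it by finitely many points. Fliege [6] computes such points for convex problems by following the central paths of many weighted sums, which share their early iterates. For two linear criteria, his bound on the number of Newton steps per point falls as the grid of weights becomes finer. For $n>2$ criteria he does not pursue the complexity analysis, because a grid of width $\delta$ brings in a factor $1/\delta^{n-1}$ that he regards as unavoidable [6, Section 8]. In this paper we determine how far the dependence on $n$ can be reduced. The answer is governed by the parameter $\vartheta$ of the barrier. It controls the number of points needed, in addition to the cost of each point.

Bounds exponential in $n$ are the rule in this area; see, e.g., Papadimitriou and Yannakakis [12] and Diakonikolas and Yannakakis [5]. The Newton path-following method of Bergou et al. [3] also visits a full grid of weights. Compton et al. [4] recently removed the dependence on the range of the criteria from multiplicative approximations of convex sets, again with a bound exponential in $n$.

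The work closest to our upper bound comes from learning theory. Maurey's sampling argument [13] and Zhang's method of counting the mistakes of an online algorithm [15] give covering numbers $n^{O(1/\varepsilon^2)}$ for $n$ bounded linear functions on a Euclidean ball. Zhang's method can be combined with the regret bound of Abernethy, Hazan and Rakhlin [1] for self-concordant barriers, which leads to an exponent of order $\vartheta\varepsilon^{-2}\ln(1/\varepsilon)$. Polynomial growth as such is therefore within reach of known techniques. Our contribution is the optimal exponent, including its leading constant. This requires a different argument for the upper bound and new examples for the lower bound.

Laguerre polynomials and the operators $1-\partial$ play a central role in the work of Batson, Spielman and Srivastava [2] and of Marcus, Spielman and Srivastava [9], and we take them from there. Saunderson [14] extended the sparsification theorem of [2] to cones with self-concordant barriers. He obtains $O(\vartheta^2/\varepsilon^2)$ terms in general and $O(\vartheta/\varepsilon^2)$ terms under an additional hypothesis. Those results concern the number of terms in a conic sum, and we do not use them.

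## 2 Convex Problems with Many Criteria

### 2.1 The Problem

Throughout, $G\subseteq\mathbb R^m$ is compact and convex with nonempty interior, and $F$ is a self-concordant barrier for $G$ with parameter $\vartheta\ge1$. Thus $F$ is a convex $C^3$ function on $\operatorname{int}(G)$ that tends to infinity at the boundary and satisfies

$$|D^3F(x)[h,h,h]|\le2\,(D^2F(x)[h,h])^{3/2},\qquad (DF(x)[h])^2\le\vartheta\, D^2F(x)[h,h].$$

The criteria $f_1,\dots,f_n:G\to[0,1]$ are continuous and convex and are to be minimized. We write $f=(f_1,\dots,f_n)$. Taking values in $[0,1]$ amounts to measuring each error relative to the range of its criterion. Affine criteria will be called linear.

The barrier describes $G$ alone and does not involve the epigraphs of the criteria. For instance, if $G$ is given by $d$ convex quadratic inequalities, we may take $\vartheta=d$ for all $m$ and $n$.

**Definition 2.1** *A finite set $X\subseteq G$ is an* $\varepsilon$-approximation *if for every $y\in G$ there is an $x\in X$ with*

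$$f_i(x)\le f_i(y)+\varepsilon\qquad(i=1,\dots,n).\tag{1}$$

*Let $N(n,\vartheta,\varepsilon)$ be the least number such that every problem of the above form, in every dimension $m$, has an $\varepsilon$-approximation with at most this many points. Let $N_{\rm lin}(n,\vartheta,\varepsilon)$ be the corresponding number for linear criteria.*

By compactness, every feasible point is weakly dominated by an efficient one. Hence these numbers do not change if $y$ and the elements of $X$ are required to be efficient. Moreover, an $\varepsilon$-approximation contains an $\varepsilon$-solution of $\min_{x\in G}\langle z,f(x)\rangle$ for every $z$ in the simplex $Z:=\{z\in\mathbb R^n_+\mid\sum_i z_i=1\}$.

### 2.2 The Main Result

For $0<\varepsilon<1$ put

$$\rho:=\frac1{\sqrt{1-\varepsilon}}-1 .$$

Then $\rho\ge\varepsilon/2$, and $\rho\sim\varepsilon/2$ as $\varepsilon\to0$.

**Theorem 2.2**

*(a) For all $n\ge1$, $\vartheta\ge1$ and $0<\varepsilon<1$,*

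$$N(n,\vartheta,\varepsilon)\le\binom{n+\lfloor\vartheta/\rho^2\rfloor}{n},\qquad N_{\rm lin}(n,\vartheta,\varepsilon)\le\binom{n+\lfloor\vartheta/\varepsilon^2\rfloor}{n}.$$

*(b) If $\vartheta\to\infty$ and $n\varepsilon^2/\vartheta\to\infty$, while $\varepsilon$ stays bounded away from $1$, then*

$$\ln N(n,\vartheta,\varepsilon)=(1+o(1))\,\frac{\vartheta}{\rho^2}\,\ln\frac{n\varepsilon^2}{\vartheta}.$$

*(c) If in addition $\varepsilon\to0$, then*

$$\ln N_{\rm lin}(n,\vartheta,\varepsilon)=(1+o(1))\,\frac{\vartheta}{\varepsilon^2}\,\ln\frac{n\varepsilon^2}{\vartheta}.$$

In the limit of part (c), passing from linear to convex criteria multiplies the exponent by exactly four.

Section 3 studies how the central point of a weighted sum reacts to a change of one weight. Section 4 proves part (a) and gives the warm-start algorithm. Sections 5 and 6 construct the examples for parts (b) and (c), with nonasymptotic bounds. Section 7 shows that an exponent of order $\vartheta/\varepsilon^2$ remains necessary if only the weighted sums are to be solved, or only their optimal values reported.

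## 3 The Central Points of Weighted Sums

For $x\in\operatorname{int}(G)$, let $\|h\|_x:=(D^2F(x)[h,h])^{1/2}$, and let $\|\cdot\|_x^\circ$ be the dual norm. We need three standard facts [10, Theorems 4.1.5, 4.2.4 and 4.1.7]. For $x,x'\in\operatorname{int}(G)$ and $y\in G$,

$$\|h\|_x\le1\ \Longrightarrow\ x+h\in G,\tag{2}$$

$$\langle\nabla F(x),y-x\rangle\le\vartheta,\tag{3}$$

$$\langle\nabla F(x')-\nabla F(x),x'-x\rangle\ge\frac{r^2}{1+r},\qquad r:=\|x'-x\|_x.\tag{4}$$

Let $p$ be a subgradient of $f_i$ at $x$. Applying the subgradient inequality on the ellipsoid (2), as in [6, Lemma 3.3], gives

$$\|p\|_x^\circ\le1-f_i(x),\qquad\text{and}\qquad\|p\|_x^\circ\le\tfrac12\ \text{ if $f_i$ is linear.}\tag{5}$$

The second bound follows by applying the first to both $f_i$ and $1-f_i$.

For $w\in\mathbb R^n_+$ define

$$F_w(x):=\langle w,f(x)\rangle+F(x).$$

This strictly convex function has a unique minimizer $x(w)\in\operatorname{int}(G)$, the *central point* of $w$. Its minimal value is denoted by $V(w)$.

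**Lemma 3.1** *For all $w\in\mathbb R^n_+$ and $y\in G$,*

$$\langle w,f(x(w))-f(y)\rangle\le\langle\nabla F(x(w)),y-x(w)\rangle\le\vartheta .$$

Proof: Put $x=x(w)$. For $0<t<1$, minimality and convexity give

$$0\le t\langle w,f(y)-f(x)\rangle+F(x+t(y-x))-F(x).$$

Divide by $t$, let $t\to0$, and use (3). □

The next lemma says that a criterion improves only slowly when its weight is raised. It does not require smoothness of the criteria.

**Lemma 3.2** *Fix $w\in\mathbb R^n_+$ and $i$, and put $g(t):=f_i(x(w+te_i))$ for $t\ge-w_i$. Then $g$ is continuous and is the derivative of $t\mapsto V(w+te_i)$. If $f_i$ is not identically $1$, then $g<1$ and $1/(1-g)$ is $1$-Lipschitz. If $f_i$ is linear, then $4g$ is $1$-Lipschitz.*

Proof: Let $t'=t+\Delta$ with $0<\Delta<1$, and let $x,x'$ be the central points belonging to $t,t'$. Put $r=\|x'-x\|_x$ and $\sigma=\|p\|_x^\circ\le1$, where $p$ is a subgradient of $f_i$ at $x$.

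Apply the first inequality of Lemma 3.1 at $x$ with $y=x'$ and at $x'$ with $y=x$, and add the results. Together with (4), this yields

$$\frac{r^2}{1+r}\le\Delta\,(g(t)-g(t'))\le\Delta\sigma r .$$

Hence $r\le\sigma\Delta/(1-\sigma\Delta)$, and

$$0\le g(t)-g(t')\le\frac{\sigma^2\Delta}{1-\sigma\Delta}.\tag{6}$$

So $g$ is continuous. By minimality, $V(w+t'e_i)-V(w+te_i)$ lies between $\Delta g(t')$ and $\Delta g(t)$, which identifies the derivative.

A convex function attaining its maximum at an interior point is constant. Thus $u:=1-g(t)>0$ unless $f_i\equiv1$. By (5) we have $\sigma\le u$, and (6) gives $u\le1-g(t')\le u/(1-u\Delta)$. Taking reciprocals proves the first Lipschitz bound.

In the linear case $\sigma\le1/2$. Summing (6) over increasingly fine subdivisions of an interval proves the second bound. □

## 4 Approximating the Efficient Set with Polynomially Many Points

### 4.1 The General Idea

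We use the central points of the weights $\eta\nu$, where $\eta>0$ and $\nu$ runs through

$$\mathcal W:=\{\nu\in\mathbb Z_+^n\mid\nu_1+\dots+\nu_n\le k\},\qquad|\mathcal W|=\binom{n+k}{n}.$$

The parameters are

$$\begin{aligned}\eta&=\rho(1+\rho),& k&=\lfloor\vartheta/\rho^2\rfloor&&\text{for convex criteria},\\ \eta&=2\varepsilon,& k&=\lfloor\vartheta/\varepsilon^2\rfloor&&\text{if all criteria are linear.}\end{aligned}\tag{7}$$

Given $y\in G$, we look for a lattice weight that is balanced in two ways. At its central point, every criterion should satisfy (1). Every criterion with positive weight should, however, still exceed $f_i(y)$ by a definite amount. Lemma 3.1 then bounds the total weight and places the lattice point in $\mathcal W$. Both properties will follow from maximizing one concave function over the lattice.

### 4.2 The Algorithm

Suppose in this subsection that the criteria are linear or convex quadratic, so that each $F_w$ is self-concordant. Let $\lambda(H,x)$ be the Newton decrement of $H$ at $x$. The *parent* of $\nu\ne0$ is $\nu-e_i$, where $i$ is the largest index with $\nu_i>0$.

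**Algorithm 4.1**

1. Choose $\eta$ and $k$ by (7).
2. (First stage.) Compute $x_0\in\operatorname{int}(G)$ with $\lambda(F,x_0)\le2\varepsilon^2$.
3. `FORALL` $\nu\in\mathcal W\setminus\{0\}$, parents first, `DO` one Newton step from the point $x$ stored for the parent:
$$x_\nu:=x-(\nabla^2F_{\eta\nu}(x))^{-1}\nabla F_{\eta\nu}(x).$$
4. Return $\{x_\nu\mid\nu\in\mathcal W\}$.

As in [6], the iterates form a tree of warm starts. Here the tree is fixed in advance, and every iterate belongs to the output.

### 4.3 Analysis

We first treat the exact central points, for arbitrary continuous convex criteria.

**Lemma 4.2** *For every $y\in G$ there is a $\nu\in\mathcal W$ such that $x=x(\eta\nu)$ satisfies (1).*

Proof: Put $b_i:=f_i(y)+\varepsilon$ and $I:=\{i\mid b_i<1\}$. For $i\notin I$, inequality (1) holds at every feasible point, and we keep $w_i=0$.

On $(-\infty,1)$ let $\chi(s):=1/(1-s)$ in the convex case and $\chi(s):=4s$ in the linear case. The function $\chi$ is strictly increasing. By Lemma 3.2, $\chi(f_i(x(w)))$ is $1$-Lipschitz in $w_i$ for every $i\in I$. For such $i$ define $\gamma_i:[0,\eta]\to\mathbb R$ and $c_i$ by

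$$\chi(\gamma_i(t))=\chi(b_i)-t,\qquad c_i:=\frac1\eta\int_0^\eta\gamma_i(t)\,dt.$$

In the convex case this is possible because $\chi(b_i)\ge1/(1-\varepsilon)=(1+\rho)^2>\eta$.

We claim that

$$\eta\,(\gamma_i(\eta)-f_i(y))\ge\begin{cases}\rho^2&\text{in the convex case},\\ \varepsilon^2&\text{in the linear case.}\end{cases}\tag{8}$$

In the linear case, $\gamma_i(\eta)-f_i(y)=\varepsilon/2$. In the convex case put $v:=1-b_i\in(0,1-\varepsilon]$. Then

$$\gamma_i(\eta)-f_i(y)=\varepsilon-\frac{\eta v^2}{1-\eta v}.$$

This expression decreases in $v$, and at $v=1-\varepsilon$ it equals $\rho/(1+\rho)$. This proves (8).

Now maximize

$$J(w):=V(w)-\sum_{i\in I}c_iw_i$$

over the vectors $w\in\eta\mathbb Z^n_+$ supported in $I$. Since $c_i\ge\gamma_i(\eta)>f_i(y)$, some interior point $y'$ near $y$ has $f_i(y')<c_i$ for all $i\in I$. The bound $V(w)\le F_w(y')$ shows that $J(w)\to-\infty$ as $\|w\|\to\infty$. So a maximizer $w=\eta\nu$ exists. Fix $i\in I$ and let $g$ be as in Lemma 3.2.

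Suppose that $g(0)>b_i$. For $0\le t\le\eta$ we then have $\chi(g(t))>\chi(b_i)-t$, that is, $g(t)>\gamma_i(t)$. Hence

$$J(w+\eta e_i)-J(w)=\int_0^\eta(g(t)-\gamma_i(t))\,dt>0,$$

a contradiction. Thus $x(w)$ satisfies (1).

Suppose next that $\nu_i\ge1$ and $g(0)<\gamma_i(\eta)$. For $0\le t\le\eta$ we then have

$$\chi(g(t-\eta))\le\chi(g(0))+\eta-t<\chi(b_i)-t .$$

Hence

$$J(w)-J(w-\eta e_i)=\int_0^\eta(g(t-\eta)-\gamma_i(t))\,dt<0,$$

again a contradiction. So $f_i(x(w))\ge\gamma_i(\eta)$ whenever $\nu_i\ge1$. Lemma 3.1 now gives

$$\vartheta\ge\sum_{i\in I}\nu_i\,\eta\,(\gamma_i(\eta)-f_i(y)).$$

By (8), $\sum_i\nu_i\le k$. □

Next we estimate the error of Algorithm 4.1 for $\varepsilon\le1/10$. Let $H$ be self-concordant with positive definite Hessian, and let $\lambda=\lambda(H,x)<1$. A Newton step from $x$ stays in the domain and has decrement at most $(\lambda/(1-\lambda))^2$. Moreover, the distance from $x$ to the minimizer, in the norm given by $\nabla^2H(x)$, is at most $\lambda/(1-\lambda)$. See [10, Theorems 4.1.13 and 4.1.14].

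In the convex case, $\eta=\varepsilon/\big((1-\varepsilon)(1+\sqrt{1-\varepsilon})\big)\le\varepsilon$. By (5), we therefore have $\eta\|\nabla f_i(x)\|_x^\circ\le\varepsilon$ in both cases of (7). Since $\nabla^2F_{w+\eta e_i}\succeq\nabla^2F_w\succeq\nabla^2F$, it follows that

$$\lambda(F_{w+\eta e_i},x)\le\lambda(F_w,x)+\varepsilon .$$

If the decrement at the parent is at most $2\varepsilon^2$, then

$$\lambda(F_{\eta\nu},x_\nu)\le\Big(\frac{\varepsilon+2\varepsilon^2}{1-\varepsilon-2\varepsilon^2}\Big)^2\le\Big(\frac{1.2}{0.88}\Big)^2\varepsilon^2<2\varepsilon^2 .$$

By induction, all decrements are at most $2\varepsilon^2$. Hence $\|x_\nu-x(\eta\nu)\|_{x_\nu}\le3\varepsilon^2$. Convexity and (5) give $f_i(x_\nu)\le f_i(x(\eta\nu))+3\varepsilon^2$ for all $i$. Together with Lemma 4.2, this proves the following theorem.

**Theorem 4.3 (Upper Bound)** *Let $0<\varepsilon<1$, and choose $\eta$ and $k$ by (7). The central points $x(\eta\nu)$, $\nu\in\mathcal W$, form an $\varepsilon$-approximation with at most $\binom{n+k}{n}$ elements. If the criteria are linear or convex quadratic and $\varepsilon\le1/10$, then Algorithm 4.1 returns an $(\varepsilon+3\varepsilon^2)$-approximation. After the first stage, it makes $\binom{n+k}{n}-1$ Newton steps.*

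This contains Theorem 2.2 (a). Note that each scalar problem involves at most $k$ of the criteria, although (1) is guaranteed for all $n$ of them. For later use we record that

$$\ln\binom{n+k}{n}\le\kappa\Big(1+\ln\Big(1+\frac n\kappa\Big)\Big)\qquad\text{for all real }\kappa>0\text{ with }\kappa\ge k.\tag{9}$$

## 5 An Extremal Problem with Convex Objective Functions

We want a problem in which any $k$ criteria can be made good together, while no feasible point is good in too many criteria. The following count turns such a problem into a lower bound.

**Lemma 5.1** *Let $1\le k\le n$. Suppose that each $x\in G$ is assigned a set $T(x)\subseteq\{1,\dots,n\}$ with $|T(x)|\le K$. Suppose also that for each $k$-element set $S$ there is a point $y^S\in G$ such that (1), with $y=y^S$, implies $S\subseteq T(x)$. Then every $\varepsilon$-approximation has at least $(n/K)^k$ elements.*

Proof: A set $T$ contains a fraction at most $(|T|/n)^k$ of all $k$-element sets. Each such set must be contained in $T(x)$ for some $x$ in the approximation. □

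### 5.1 The Set of Feasible Points

Fix an integer $d\ge2$. For $(s,w)\in\mathbb R\times\mathbb R^n$ define

$$p(s,w):=\prod_{i=1}^n\Big(1-w_i\frac{\partial}{\partial s}\Big)s^d=\sum_{j=0}^d(-1)^j\frac{d!}{(d-j)!}E_j(w)\,s^{d-j},$$

where $E_j$ is the $j$th elementary symmetric polynomial. This polynomial is homogeneous of degree $d$, however large $n$ is.

If a real polynomial $q$ of positive degree has only real roots, then so does $q-cq'$ for real $c$. Indeed, $q'/q$ is nonreal off the real axis. Hence $p(\cdot,w)$ has only real roots for every $w$, which means that $p$ is hyperbolic in the direction $(1,0)$. Let $\Lambda(w)$ be the largest root, and put

$$G:=\{x\in\mathbb R^n\mid\langle w,x\rangle\le\Lambda(w)\text{ for all }w\in\mathbb R^n\}.\tag{10}$$

**Lemma 5.2** *The set $G$ is a compact convex subset of $\mathbb R^n_+$ with nonempty interior and support function $\Lambda$. It has a self-concordant barrier with parameter $d$.*

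Proof: The closed hyperbolicity cone of $p$ is $C=\{(s,w)\mid s\ge\Lambda(w)\}$. By Gårding's theorem [7], $C$ is convex. By Güler's theorem [8], $-\ln p$ is a logarithmically homogeneous self-concordant barrier for $C$ with parameter $d$. In particular, $\Lambda$ is finite and sublinear, so it is the support function of the compact convex set $G$.

The cone $C$ contains no line. To see this, let $\pm(s,w)\in C$. Then all roots of $p(\cdot,w)$ equal $s$. Comparing coefficients gives $E_1(w)=s$ and $2E_2(w)=s^2$. Hence $\|w\|_2^2=E_1(w)^2-2E_2(w)=0$, and $(s,w)=0$.

For a closed convex cone with nonempty interior and without lines, the Legendre transformation turns a logarithmically homogeneous self-concordant barrier into one for the dual cone, with the same parameter [11, Theorem 2.4.4]. Thus $C^*$ has a barrier with parameter $d$.

Now $G=\{x\mid(1,-x)\in C^*\}$. Since $(1,0)\in\operatorname{int}(C)$, every nonzero element of $C^*$ has a positive first coordinate. The hyperplane on which this coordinate equals $1$ therefore meets $\operatorname{int}(C^*)$. So $G$ has nonempty interior, and restricting the barrier gives a barrier for $G$ with parameter $d$.

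Finally, $p(s,-e_i)=s^{d-1}(s+d)$. Hence $\Lambda(-e_i)=0$, which means that $x_i\ge0$ on $G$. □

### 5.2 Analysis

Let $\mathbf 1_S$ be the indicator vector of a $k$-element set $S$. Then $\Lambda_k:=\Lambda(\mathbf 1_S)$ is the largest root of

$$q_{k,d}(s):=\Big(1-\frac{\partial}{\partial s}\Big)^ks^d,$$

which is a Laguerre polynomial up to a constant and a power of $s$. Estimates of the following kind are classical. We give a proof with explicit constants.

**Lemma 5.3** *For $k\ge1$ we have $\sqrt k+\sqrt d-2\le\sqrt{\Lambda_k}\le\sqrt k+\sqrt d$.*

Proof: The number $\sqrt{\Lambda_k}$ is the largest root of

$$M_{k,d}(t):=t^{k-d}q_{k,d}(t^2)=\sum_j(-1)^j\binom kj\binom dj\,j!\;t^{k+d-2j}.$$

This expression is symmetric in $k$ and $d$, so we may assume $k\le d$. From $q_{k,d}=q_{k-1,d}-d\,q_{k-1,d-1}$ and symmetry we obtain

$$M_{k,d}=tM_{k-1,d}-d\,M_{k-1,d-1},\qquad M_{k-1,d}=tM_{k-1,d-1}-(k-1)M_{k-2,d-1}.$$

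The last term is absent for $k=1$, and $M_{0,j}=t^j$. Consequently $M_{k,d}/t^{d-k}$ is the characteristic polynomial of the symmetric tridiagonal $2k\times2k$ matrix with zero diagonal and off-diagonal entries

$$\sqrt d,\ \sqrt{k-1},\ \sqrt{d-1},\ \sqrt{k-2},\ \dots,\ \sqrt1,\ \sqrt{d-k+1}.$$

Its row sums are at most $\sqrt k+\sqrt d$, which proves the upper bound.

For the lower bound let $r:=\lfloor\sqrt k\rfloor$. Take the vector whose entries $2j-1$ and $2j$ equal $\sin(j\pi/(r+1))$ for $j\le r$, and whose other entries vanish. Its Rayleigh quotient is at least

$$\sqrt{d-r+1}+\sqrt{k-r+1}\,\cos\frac{\pi}{r+1}.$$

Since $k\le d$ and $r^2\le k\le r^2+2r$, we have

$$\sqrt d-\sqrt{d-r+1}\le\sqrt k-\sqrt{k-r+1}\le\frac{r-1}{2r-1}.$$

The Rayleigh quotient therefore falls short of $\sqrt k+\sqrt d$ by at most

$$\frac{2(r-1)}{2r-1}+\sqrt{r^2+r+1}\,\Big(1-\cos\frac\pi{r+1}\Big).$$

For $r=1,2,3$ this is less than $1.74$, $1.99$ and $1.86$, respectively. For $r\ge4$ it is less than $1+\pi^2/(2(r+1))<2$. □

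We can now choose the criteria. Let $d\ge5$ and $0<\xi<1$, and let $k$ be an integer with

$$1\le k\le n,\qquad k\le(1-\xi)^2\,\frac{(\sqrt d-2)^2}{\rho^2}.\tag{11}$$

On the set (10) define

$$f_i(x):=\max\Big\{0,\ 1-\frac{k\,x_i}{\Lambda_k}\Big\}\qquad(i=1,\dots,n).$$

These functions are convex, and they take values in $[0,1]$ because $G\subseteq\mathbb R^n_+$.

Let $|S|=k$. Take a maximizer of $\langle\mathbf 1_S,x\rangle$ over $G$ and average it over the permutations of $S$. As $G$ is convex and invariant under permutations, we obtain a point $y^S\in G$ with $y^S_i=\Lambda_k/k$ for $i\in S$. Thus $f_i(y^S)=0$ for $i\in S$.

If $x$ satisfies (1) with $y=y^S$, then $x_i\ge(1-\varepsilon)\Lambda_k/k$ for $i\in S$. By Lemma 5.3 and (11),

$$\sqrt{x_i}\ge\frac{1+(\sqrt d-2)/\sqrt k}{1+\rho}\ge\frac{1+(1+\xi)\rho}{1+\rho}\ge1+\tau,\qquad\tau:=\frac{\xi\varepsilon}2 .$$

The last step uses $\rho/(1+\rho)=1-\sqrt{1-\varepsilon}\ge\varepsilon/2$. Hence $S\subseteq T(x):=\{i\mid x_i\ge(1+\tau)^2\}$.

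On the other hand, let $x\in G$ be arbitrary and $j=|T(x)|\ge1$. Then

$$j(1+\tau)^2\le\langle\mathbf 1_{T(x)},x\rangle\le\Lambda_j\le(\sqrt j+\sqrt d)^2,$$

so $j\le d/\tau^2$. Lemma 5.1 applies with $K=d/\tau^2$ and gives the lower bound $(n\tau^2/d)^k$. This bound is trivial for $k=0$. It is also trivial for $k>n$, because then $n<d/\rho^2\le d/\tau^2$. We have proved the following result.

**Theorem 5.4 (Lower Bound)** *Let $\vartheta\ge5$ be an integer, and let $\varepsilon,\xi\in(0,1)$. Then for all $n\ge1$,*

$$N(n,\vartheta,\varepsilon)\ge\Big(\frac{\xi^2\varepsilon^2n}{4\vartheta}\Big)^k,\qquad k=\Big\lfloor(1-\xi)^2\,\frac{(\sqrt\vartheta-2)^2}{\rho^2}\Big\rfloor .$$

To deduce Theorem 2.2 (b), apply this with $\lfloor\vartheta\rfloor$ in place of $\vartheta$ and with $\xi$ fixed. In the limit considered there, $k\sim(1-\xi)^2\vartheta/\rho^2$, and the logarithm of the base is asymptotic to $\ln(n\varepsilon^2/\vartheta)$. Since $\xi$ is arbitrary, this matches the upper bound from Theorem 4.3 and (9).

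Note that the theorem also applies to a fixed integer $\vartheta\ge5$ and a fixed $\varepsilon$. Every integer below $(\sqrt\vartheta-2)^2/\rho^2$ is then a lower bound for the exponent of $n$, while $\vartheta/\rho^2$ is an upper bound.

Note also where exponential growth begins. For fixed $\varepsilon$, we have $N(n,\vartheta,\varepsilon)=e^{o(n)}$ if and only if $\vartheta=o(n)$. One direction follows from (9). For the other, apply Theorem 5.4 with $\xi=1/2$ and the parameter $\lfloor\min\{\vartheta,\varepsilon^2n/32\}\rfloor$.

## 6 An Extremal Problem with Linear Objective Functions

The criteria in Section 5 are truncated to keep their values in $[0,1]$. For linear criteria the feasible set itself has to enforce this bound. We construct a subset of $[-1,1]^n$ that reaches Euclidean distance almost $2\sqrt\vartheta$ from the origin in directions with small coordinates.

Fix $0<\xi<1/9$. Define $\phi$ on $(-1,1)$ by $\phi(0)=\phi'(0)=0$ and

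$$\phi''(u)=\frac1{\sigma(u)^2},\qquad\sigma(u):=\sqrt{1+\xi^2}-\sqrt{u^2+\xi^2}.$$

We have $|\sigma'|\le1$ and $1-\xi-|u|\le\sigma(u)\le1-|u|$. Hence $|\phi'''|\le2(\phi'')^{3/2}$, and $\phi$ tends to infinity at $\pm1$. Since $\phi''$ increases with $|u|$,

$$\frac{u^2}2\le\phi(u)\le\frac{u^2}{2\sigma(u)^2},\qquad\phi'(u)^2=\int_0^{|u|}2\phi'\phi''\le2\phi(u)\phi''(u).\tag{12}$$

Thus $\Phi(x):=\sum_i\phi(x_i)$ is self-concordant on the open cube. By the Cauchy–Schwarz inequality,

$$(D\Phi(x)[h])^2\le2\Phi(x)\,D^2\Phi(x)[h,h].\tag{13}$$

Choose a continuous function $\psi:[0,\infty)\to[0,2]$ that vanishes on $[0,1-\xi]$ and equals $2$ on $[1,\infty)$. Define $\omega$ by $\omega''=\psi$ and $\omega(0)=\omega'(0)=0$, and put

$$P(s):=1-\omega(\sqrt{2s})\qquad(s\ge0).$$

The function $P$ is $C^2$, nonincreasing, and equal to $1$ near $0$. Because $(r-1)_+^2\le\omega(r)\le(r-1+\xi)_+^2$, its unique zero $s_*$ satisfies $(2-\xi)^2/2\le s_*\le2$. With $r=\sqrt{2s}$ we also have

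$$P(s)-2sP'(s)=1-\omega(r)+r\omega'(r)=1+\int_0^rt\psi(t)\,dt\ge2s.\tag{14}$$

Let $\theta:=\vartheta/(1+\xi)^2$, and define

$$G:=\{x\in(-1,1)^n\mid\Phi(x)\le\theta s_*\},\qquad H(x):=\theta\int_0^{\Phi(x)/\theta}\frac{ds}{P(s)} .$$

The set $G$ is compact and convex and contains $0$ in its interior.

**Lemma 6.1** *There is a number $\vartheta_0(\xi)$, independent of $n$, such that for $\vartheta\ge\vartheta_0(\xi)$ the function $(1+\xi)^2H$ is a self-concordant barrier for $G$ with parameter $\vartheta$.*

Proof: The function $H$ is $C^3$ on $\operatorname{int}(G)$. It tends to infinity at the boundary because $P$ is $C^1$ and $P(s_*)=0$.

Fix $x$ and a direction $h$. All derivatives of $\Phi$ and $H$ below are taken in this direction, and $P,P',P''$ are evaluated at $s=\Phi(x)/\theta$. With

$$A:=\frac{D^2\Phi}{P},\qquad B:=\frac{D\Phi}{P\sqrt\theta},$$

differentiation gives

$$DH=\sqrt\theta\,B,\qquad D^2H=A-P'B^2,\qquad D^3H=\frac{D^3\Phi}{P}+\frac{-3P'AB+(2P'^2-PP'')B^3}{\sqrt\theta}.$$

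Since $P'\le0$, we have $0\le A\le D^2H$. By (13), $PB^2\le2sA$, and so (14) yields

$$2s\,D^2H\ge(P-2sP')B^2\ge2sB^2.$$

Hence $B^2\le D^2H$. This also holds for $s=0$, where $B=0$. It follows that $(DH)^2\le\theta D^2H$.

Since $0<P\le1$, we have $|D^3\Phi|/P\le2A^{3/2}$. Therefore

$$|D^3H|\le\Big(2+\frac{c}{\sqrt\theta}\Big)(D^2H)^{3/2},\qquad c:=\max_{[0,s_*]}\big(3|P'|+|2P'^2-PP''|\big).$$

The constant $c$ depends only on $\xi$ and our fixed choice of $\psi$. As soon as $c/\sqrt\theta\le2\xi$, multiplication by $(1+\xi)^2$ gives both barrier inequalities. □

Take the criteria $f_i(x):=(1-x_i)/2$, which have values in $[0,1]$ on $G$. Let $\varepsilon\le\xi/3$ and $a:=2(1+\xi)\varepsilon$. Then $a\le\xi$ and $\sigma(a)\ge1-2\xi$. By (12), the point $y^S:=a\mathbf 1_S$ lies in $G$ whenever

$$|S|\le\frac{\vartheta}{\varepsilon^2}\cdot\frac{(1-\xi/2)^2(1-2\xi)^2}{(1+\xi)^4}.$$

The last factor is at least $1-9\xi$.

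If $x$ satisfies (1) with $y=y^S$, then $S\subseteq T(x):=\{i\mid x_i\ge2\xi\varepsilon\}$. For every $x\in G$, (12) gives

$$2\xi^2\varepsilon^2\,|T(x)|\le\Phi(x)\le2\vartheta .$$

So Lemma 5.1 applies with $K=\vartheta/(\xi\varepsilon)^2$. As before, the resulting bound is trivial for $k=0$ or $k>n$.

**Theorem 6.2** *Let $0<\xi<1/9$, $\vartheta\ge\vartheta_0(\xi)$ and $0<\varepsilon\le\xi/3$. Then for all $n\ge1$,*

$$N_{\rm lin}(n,\vartheta,\varepsilon)\ge\Big(\frac{\xi^2\varepsilon^2n}{\vartheta}\Big)^k,\qquad k=\Big\lfloor(1-9\xi)\frac{\vartheta}{\varepsilon^2}\Big\rfloor .$$

Since $\xi$ can be arbitrarily small, this theorem, Theorem 4.3 and (9) prove Theorem 2.2 (c).

## 7 Solving Only the Weighted Sums

The output in [6] consists of $\varepsilon$-solutions of weighted sums, which is less than Definition 2.1 demands. One might hope to save much by asking only for these, or by replacing the list of points with an implicit description. For small $\varepsilon$, neither change lowers the exponent by more than a constant factor. A product of balls suffices to show this.

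**Theorem 7.1** *Let $\vartheta\ge1$ be an integer, $0<\varepsilon\le1/17$ and $k:=\vartheta\lfloor(17\varepsilon)^{-2}\rfloor$. Let $n\ge700k$ be a multiple of $\vartheta$, and put*

$$L:=\Big(\frac{n}{700k}\Big)^{k/16}.$$

*There are a set $G$ with a barrier of parameter $\vartheta$ and linear criteria $f_1,\dots,f_n:G\to[0,1]$ with the following properties.*

*(a) A set containing an $\varepsilon$-solution of the weighted sum for every $z\in Z$ has at least $L$ elements.*

*(b) Add one unknown continuous convex criterion $f_0:G\to[0,1]$. Suppose it can be accessed only by queries at points of $G$, with answers depending only on $f_0$ in an arbitrarily small neighborhood of the point. Consider a randomized algorithm that, for every $f_0$, outputs with probability at least $2/3$ a function approximating the optimal values of all weighted sums of the $n+1$ criteria within $\varepsilon$. In the worst case it makes at least $L/3$ queries.*

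Proof: Divide the coordinates of $\mathbb R^n$ into $\vartheta$ blocks $x^{(j)}$ of equal size. Let $G$ be the product of the Euclidean unit balls of the blocks, with barrier $-\sum_j\ln(1-\|x^{(j)}\|_2^2)$. Put $f_i(x):=(1-x_i)/2$, $\ell:=k/\vartheta$ and $a:=\ell^{-1/2}\ge17\varepsilon$.

Form a random set $S$ by choosing a uniform $\ell$-element subset of each block, independently. The mean $\mu_S(x):=\frac1k\sum_{i\in S}x_i$ has maximum $a$ on $G$. We first show that

$$\Pr[\mu_S(x)\ge a/2]\le1/L\qquad\text{for every fixed }x\in G.\tag{15}$$

Since $\|x\|_2^2\le\vartheta$, the set $T:=\{i\mid x_i>a/4\}$ has at most $16k$ elements, and

$$k\,\mu_S(x)\le\frac{ka}4+\sqrt{\vartheta\,|S\cap T|}.$$

So $\mu_S(x)\ge a/2$ forces $|S\cap T|\ge j:=\lceil k/16\rceil$. A given $j$-element set lies in $S$ with probability at most $(k/n)^j$. The probability in (15) is therefore at most

$$\binom{16k}{j}\Big(\frac kn\Big)^j\le\Big(\frac{256\,e\,k}{n}\Big)^j\le\frac1L .$$

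For (a), use the weight $\mathbf 1_S/k$. Its weighted sum is $(1-\mu_S)/2$, so each $\varepsilon$-solution satisfies $\mu_S(x)\ge a-2\varepsilon\ge a/2$. By (15), at least $L$ points are needed to serve all sets $S$.

For (b), compare $f_0=0$ with

$$f_0^S(x):=\max\{0,\ 2\mu_S(x)/a-1\}.$$

Consider the weighted sum $\frac12f_0+\frac1{2k}\sum_{i\in S}f_i$. Its optimal value is $(1-a)/4$ in the first case and $(1-a/2)/4$ in the second. These values differ by $a/8>2\varepsilon$, so no output is correct in both cases.

Suppose the algorithm makes at most $Q$ queries. Run it on $f_0=0$ and choose $S$ independently. By (15), with probability at least $2/3-Q/L$ the output is correct and every query point has $\mu_S(x)<a/2$. Near such points $f_0^S$ vanishes. On this event, the run on $f_0^S$ with the same random choices produces the same output, which is wrong for $f_0^S$. Hence $2/3-Q/L\le1/3$. □

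Theorems 4.3 and 7.1 determine the exponent for the number of weighted-sum solutions only up to an absolute factor. We have not determined its leading constant.
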